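\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{CFI: clipped-feedback inversion and the sharp noise threshold for black-box, mask-free removal of randomly located gross corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust GAN-inversion aims to restore an image when neither the positions nor the values of its corrupted pixels are known. We show that, if the positions are random, this task reduces to ordinary Gaussian denoising, and we determine the noise level that the reduction needs. Let pixels lie in $[0,1]$, and let each be handed to an adversary independently with probability $\eps<1/2$. Put
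\[
\sigma^*(\eps)=\frac{\eps(1-\eps)}{(1-2\eps)\,\varphi(\Phi^{-1}(\eps))},
\]
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. We propose Clipped-Feedback Inversion (CFI), which accepts any \emph{monotone} denoiser. Examples are exact least-squares inversion of any generator and the exact diffusion denoiser of any image distribution. If the denoiser has small per-pixel error at a noise level above $\sigma^*(\eps)$, then CFI has small per-pixel error, after a number of calls that does not depend on the image size. The threshold is sharp for every $\eps$: below it, every algorithm that sees the image model only through the denoiser needs exponentially many calls on some nearest-point denoiser. Without monotonicity, no noise level suffices. At a higher noise level, the guarantee extends to defects with finite-range spatial dependence. We also cover inexact inversion, the approximation gap and penalized fine-tuning. For Lipschitz generators with $d$ latent dimensions and $n$ pixels, the per-pixel error is $d/n$ up to a logarithm, plus terms for the gap, the penalty and the solver.
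\end{abstract}

\section{Introduction}
A trained generator $G$ describes what clean images look like. The usual way to apply this description to an input $q$ is GAN-inversion,
\begin{equation}\label{eq:inv}
D(q)=G(\hat z),\qquad \hat z\in\arg\min_z\|q-G(z)\|_2^2 .
\end{equation}
Variants of (\ref{eq:inv}) underlie methods for semantic inpainting \citep{yeh,pan} and anomaly detection \citep{schlegl}. Least squares suits Gaussian noise, but it is biased by \emph{gross} corruptions, which overwrite an unknown set of pixels. Suppose that $G$ generates the constant images and that a fraction $\eps$ of a black image is painted white. Then (\ref{eq:inv}) is wrong by $\eps$ at every pixel, however large the image is.

For a corrupted input $y$, \citet{mou} proposed Robust GAN-inversion (RGI), which fits a mask together with the latent code:
\begin{equation}\label{eq:rgi}
\min_{z,M}\ \|(\one-M)\odot(y-G(z))\|_2^2+\lambda\|M\|_1 .
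\end{equation}
Assuming that the clean image lies in the range of $G$, they proved that global minimizers of (\ref{eq:rgi}) approach minimizers of $\|y-G(z)\|_0$ as $\lambda\downarrow0$. This does not say how to find those minimizers, or when they give the clean image. The first question is therefore \textbf{whether a model that can be inverted under Gaussian noise can also be inverted under unknown gross corruptions}.

The second question concerns \textbf{the approximation gap}. Real images lie off the learned manifold. Mou et al.\ fine-tune the generator to reach them (R-RGI), but give no guarantee for this step.

We answer both questions for corruptions with random positions and adversarial values. The method, CFI, repeatedly calls a denoiser such as (\ref{eq:inv}) on the input plus a clipped running sum of its residuals.

\textbf{Methodologically}, for pixels in $[0,1]$ corrupted independently at a rate $\eps<1/2$, we prove the following. (i) CFI turns every monotone denoiser that is accurate at a Gaussian noise level $\sigma>\sigma^*(\eps)$ into a mask-free restorer (Theorem~\ref{thm:upper}). No convexity, incoherence or randomness of the image model is assumed. (ii) For $\sigma<\sigma^*(\eps)$, no black-box algorithm can do this with subexponentially many calls. The same is true at every $\sigma$ if monotonicity is dropped (Theorem~\ref{thm:lower}). (iii) For Lipschitz generators, CFI tolerates an approximation gap, inexact inversion, and fine-tuning under a description-length penalty (Theorem~\ref{thm:relaxed}). Results (i) and (iii) extend to spatially dependent defects at a higher noise level.

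\textbf{In applications}, (i) for mask-free inpainting, CFI with an exact diffusion denoiser loses only a constant factor in $\ell_1$ risk against Gaussian denoising at any level $\sigma>\sigma^*(\eps)$, for every image distribution. As $\eps\to0$, this level is asymptotically optimal among all estimators, and knowing the mask would lower it by a factor of two (Theorem~\ref{thm:bayes}). (ii) For pixel-wise anomaly detection, we bound the number of mislabeled pixels for defects of a given contrast (Corollary~\ref{cor:mask}).

\section{Related literature}
\textbf{Robust GAN-inversion.} Recovery theory for generative priors began with random Gaussian measurements \citep{bora}. It was extended to sparse deviations by \citet{dhar} and to corrupted measurements by \citet{jalal}. \citet{yi} give conditions under which global $\ell_0$ or $\ell_1$ minimization removes outliers. Algorithmic guarantees have relied on random network weights \citep{hand}, on a projection oracle together with a restricted eigenvalue condition \citep{shah}, or on local error bounds \citep{thaker}. Like Shah and Hegde, we take ordinary inversion as the primitive. We observe the pixels directly and impose none of these conditions.

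\textbf{Restoration with denoisers.} Plug-and-play methods \citep{venkat} insert a denoiser into an iterative solver. \citet{wolf} give recent recovery guarantees, and \citet{pesquet} and \citet{fang} show how to train denoisers that are monotone. Outlier-robust diffusion solvers are studied by \citet{yang} and \citet{zheng}, and the former includes a stability analysis. For convex priors, Gaussian complexities are known to govern both denoising and recovery from corruptions \citep{oymak,foygel}. For general priors, posterior sampling can be intractable even when unconditional sampling is easy \citep{gupta}. We know of no earlier reduction from adversarially valued corruptions to Gaussian denoising that holds for arbitrary priors.

\textbf{Randomly located outliers.} Random positions with adversarial values form the Massart model of learning theory. Efficient distribution-free regression in such models is known for linear and ReLU functions \citep{chen,diak}. Those algorithms use the algebraic form of the function class. CFI applies to any bounded class for which least squares can be solved.

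\section{Clipped-feedback inversion}
We first fix the corruption model. We then state the method, its guarantee and the matching lower bound, and afterwards relax the requirements on the inversion. All proofs are in the appendices.

\textbf{Overview.} The clean image is a fixed $x\in[0,1]^n$. A random set $S\subseteq[n]$ is drawn, and we observe $y\in[0,1]^n$ with $y_i=x_i$ for $i\notin S$. The values on $S$ are chosen by an adversary who knows $x$, $S$, the denoiser and the algorithm. Values outside $[0,1]$ can be clipped, so their magnitude is unrestricted. The algorithm does not see $S$.

\textbf{Notation.} Throughout, $0<\eps<1/2$, and $g\sim N(0,I)$. We write $\one_S$ for the indicator vector of $S$ and $u_S$ for the restriction of $u$ to $S$. The Gaussian isoperimetric function is $\I(\delta)=\varphi(\Phi^{-1}(\delta))$, with $\I(0)=\I(1)=0$. It satisfies $\I(\delta)\le\delta\sqrt{2\log(1/\delta)}$, and the ratio of the two sides tends to $1$ as $\delta\to0$.

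A \emph{denoiser} is a measurable map $D:\R^n\to[0,1]^n$. It is \emph{monotone} if
\[
\ip{q-q'}{D(q)-D(q')}\ge0\qquad\text{for all }q,q'.
\]
Any exact minimizer of $\frac12\|q-p\|_2^2+\mathrm{pen}(p)$, over any set of images $p$, is monotone: add the optimality inequalities at $q$ and $q'$. This includes (\ref{eq:inv}) for every generator. The posterior mean under Gaussian noise is also monotone for every prior, because its Jacobian is the posterior covariance divided by $\sigma^2$.

\subsection{Clipped-feedback inversion and its threshold}
Call $S$ \emph{$(\eps,\tau)$-scattered}, where $\tau>0$, if
\begin{equation}\label{eq:scat}
\E F(\one_S)\le \E F(\eps\one+\tau g)
\end{equation}
for every convex, Lipschitz, coordinatewise nondecreasing $F:\R^n\to\R$.

\begin{proposition}[Scattered masks]\label{prop:masks}
Put $\tau_\eps=\eps(1-\eps)/\I(\eps)$. The set $S$ is $(\eps,\tau)$-scattered in each of the following cases.
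\begin{enumerate}
\item[(i)] Pixels enter $S$ independently with probabilities at most $\eps$, and $\tau=\tau_\eps$.
\item[(ii)] Disjoint tiles of at most $B$ pixels enter $S$ independently with probabilities at most $\eps$, and $\tau=\sqrt B\,\tau_\eps$.
\item[(iii)] The pixels form a planar grid, each lies in $S$ with probability at most $\eps$, the restrictions of $S$ to any two pixel sets at $\ell_\infty$-distance more than $r$ are independent for an integer $r\ge1$, and $\tau=\sqrt{8\pi}\,r$.
\end{enumerate}
\end{proposition}

Case (iii) includes independently placed scratches and blobs of any shape and bounded diameter. Given $(\eps,\tau)$, choose a noise level $\sigma$ and define
\begin{equation}\label{eq:par}
\sigma>\sigma^*:=\frac{\tau}{1-2\eps},\qquad
h=\frac12\Big(\frac\sigma\tau-1\Big),\qquad
\kappa=\frac12\Big(\frac{\sigma}{\sigma^*}-1\Big).
\end{equation}
Both $h$ and $\kappa$ are positive. In case (i), $\sigma^*$ is the number $\sigma^*(\eps)$ of the abstract. Starting from $v_1=0$, \textbf{CFI} computes
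\begin{equation}\label{eq:cfi}
p_t=D(y+v_t),\qquad
v_{t+1}=\mathrm{clip}_{[-h,h]}\Big(v_t+\frac h{\sqrt N}(y-p_t)\Big),\qquad t=1,\dots,N,
\end{equation}
and returns $\hat x=\frac1N\sum_tp_t$. The clipping acts on each pixel separately.

\begin{theorem}[Robustness above the threshold]\label{thm:upper}
Let $S$ be $(\eps,\tau)$-scattered, let $\sigma,h,\kappa$ be as in (\ref{eq:par}), and let $D$ be a monotone denoiser. For $x\in[0,1]^n$, let $\rho=\frac1n\E\|D(x+\sigma g)-x\|_1$ be its per-pixel error under Gaussian noise. Then, against every adversary,
\[
\frac1n\E\|\hat x-x\|_1\le\frac1\kappa\Big((1+h)\rho+2\sigma\,\I(\rho/2)+\frac h{\sqrt N}\Big).
\]
\end{theorem}

\textbf{Remark:} For fixed $\eps,\tau,\sigma$, the bound is $O(\rho\sqrt{\log(2/\rho)}+N^{-1/2})$, uniformly in $n$. The queries $y+v_t$ need not resemble $x+\sigma g$, yet the denoiser only has to be accurate on $x+\sigma g$. The theorem therefore applies to trained networks that are monotone by construction.

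A \emph{black-box algorithm} receives $y$, knows $n,\eps,\sigma$, and learns about the image model only by evaluating $D$ at points of its choice. It may be adaptive, randomized and computationally unbounded.

\begin{theorem}[Sharpness of the threshold]\label{thm:lower}
Let pixels enter $S$ independently with probability $\eps\in(0,1/2)$, and fix $\sigma>0$. There is $c>0$ such that the following holds for all large $n$. For every black-box algorithm making at most $e^{cn}$ calls, there are an image $x$, a denoiser $D$ and an adversary for which its output $\hat x$ satisfies
\[
\Pr\big(\|\hat x-x\|_1\ge cn\big)\ge1-e^{-cn},
\qquad\text{although}\qquad
\Pr\big(D(x+\sigma g)=x\big)\ge1-e^{-cn}.
\]
If $\sigma<\sigma^*(\eps)$, then $D$ can be taken to be a nearest-point map onto a compact set $K\subseteq[0,1]^n$ containing $x$. In particular, $D$ is then monotone.
\end{theorem}

\textbf{Remark:} Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $\sigma^*(\eps)$ as the exact threshold, both for monotone denoisers and for nearest-point maps. Above it, a constant number of calls gives any constant accuracy once $\rho$ is small. Below it, $e^{cn}$ calls do not suffice, even when $\rho$ is exponentially small. Its values at $\eps=0.01$, $0.1$ and $0.25$ are about $0.38$, $0.64$ and $1.18$. In the hard instance below the threshold, $x$ is with high probability the unique minimizer of $\|y-p\|_0$ over $K$. Thus the $\ell_0$ target of RGI is correct, but ordinary inversion cannot reach it.

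\subsection{Relaxed inversion and fine-tuning}
In practice (\ref{eq:inv}) is solved inexactly, and the weights $\theta$ of the generator may be adjusted as well. Let $\Theta$ be a countable set of weights, with description lengths $\ell(\theta)\ge0$ satisfying $\sum_\theta e^{-\ell(\theta)}\le1$. For example, $\ell$ may encode a quantized update to the pre-trained weights. Assume that each $G(\cdot\,;\theta)$ is an $L$-Lipschitz map from the Euclidean ball of radius $R$ in $\R^d$ to $[0,1]^n$. The relaxed inversion objective is
\[
J_q(z,\theta)=\tfrac12\|q-G(z;\theta)\|_2^2+2\sigma^2\ell(\theta).
\]
A frozen generator is the case $|\Theta|=1$, $\ell=0$.

\begin{theorem}[Approximation gap and inexact inversion]\label{thm:relaxed}
Let $S$ be $(\eps,\tau)$-scattered, and let $\sigma,h,\kappa$ be as in (\ref{eq:par}). Fix $x\in[0,1]^n$, a reference pair $(z^*,\theta^*)$ and $\zeta\ge0$. Suppose that each call in (\ref{eq:cfi}), at $q=y+v_t$, returns $p_t=G(z_t;\theta_t)$ with $J_q(z_t,\theta_t)\le J_q(z^*,\theta^*)+\zeta$. Then, against every adversary,
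\begin{align*}
\E\Big[\kappa\|\hat x-x\|_1+\frac1{4N}\sum_t\|p_t-x\|_2^2\Big]
\le{}&\big(h+\tfrac32\big)\|x-G(z^*;\theta^*)\|_1\\
&+2\sigma^2\big(\ell(\theta^*)+d\log(1+2LR\sqrt n)\big)+\zeta+\sigma+\tfrac12+\frac{hn}{\sqrt N}.
\end{align*}
\end{theorem}

\textbf{Remark:} The solver need not find a global minimum. It only has to do nearly as well as the reference pair. An exact solver competes with every pair, so it attains the best trade-off between the gap and the cost of fine-tuning. Suppose that $\eps,\tau,\sigma$ are fixed, the generator is frozen and contains $x$, $\zeta=0$, and $N\ge(n/d)^2$. Then the per-pixel error is $O(\frac dn\log(2+LRn))$. This is optimal up to the logarithm, even with a known mask. Indeed, if $G$ copies $d$ independent uniform coordinates into $d$ pixels, independent corruption forces an expected $\ell_1$ error of at least $\eps d/4$.

\subsection{Discussions}
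\textbf{Connection to iterative regularization.} Feeding residuals back into a denoiser is the Bregman iteration of \citet{osher}. Clipping the feedback is dual to an $\ell_1$ data term, the classical remedy for impulse noise \citep{nikolova}. In CFI this term acts on the \emph{average} of the outputs. That is why nonconvexity of the image model does not obstruct the outer loop.

\textbf{Connection to Gaussian comparison.} On a black pixel that may be turned white, the feedback produces an offset $1+h$ with probability $\eps$, and $-h$ otherwise. The offset has mean zero when $h=\eps/(1-2\eps)$. The number $\sigma^*(\eps)$ is the least standard deviation of a Gaussian that dominates this two-point variable in the convex order. Monotonicity turns such a comparison into an error bound, because $w\mapsto\sup_q\ip{x+w-q}{D(q)-x}$ is convex and is controlled by the error of $D$ at $x+w$ when $q$ ranges over a bounded set. This supremum is a localized form of the function of \citet{fitz}. The other standard tools in our upper bounds are online gradient ascent \citep{zinkevich}, the contraction principle \citep{ledoux}, offset complexities \citep{liang} and description-length penalties \citep{barron}.

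\section{Case study}
\subsection{Mask-free inpainting}
Let $x\sim P$, for any distribution $P$ on $[0,1]^n$, and let $S$ be independent of $x$. An ideal diffusion model provides $D_P(q)=\E[x\mid x+\sigma g=q]$. Write
\[
\Delta_P(\sigma)=\E\|D_P(x+\sigma g)-x\|_1 .
\]
For pixels corrupted independently at rate $\eps$, call $\sigma$ \emph{sufficient} if there is $C=C(\eps,\sigma)$ with the following property. For all $n$ and $P$, some estimator that knows $P$ has $\ell_1$ risk at most $C\Delta_P(\sigma)$ against every adversary. Let $\sigma_{\rm free}(\eps)$ be the infimum of the sufficient levels. Define $\sigma_{\rm mask}(\eps)$ in the same way, for estimators that also see $S$. Neither definition restricts computation.

\begin{theorem}[Arbitrary distributions and the value of the mask]\label{thm:bayes}
(i) If $S$ is $(\eps,\tau)$-scattered and $\sigma,h,\kappa$ are as in (\ref{eq:par}), then CFI with $D_P$ satisfies, against every adversary,
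\[
\E\|\hat x-x\|_1\le\frac{2+h}\kappa\,\Delta_P(\sigma)+\frac{hn}{\kappa\sqrt N}.
\]
(ii) For every $\eps\in(0,1/2)$,
\[
\frac1{\sqrt{2(1-2\eps)\log\frac{1-\eps}\eps}}\le\sigma_{\rm free}(\eps)\le\sigma^*(\eps),
\qquad
\frac1{\sqrt{8\log\frac1\eps}}\le\sigma_{\rm mask}(\eps)\le\frac{\eps}{2\I(\eps)} .
\]
Consequently, $\sigma^*(\eps)\sim\sigma_{\rm free}(\eps)\sim2\,\sigma_{\rm mask}(\eps)\sim(2\log\frac1\eps)^{-1/2}$ as $\eps\to0$.
\end{theorem}

\textbf{Remark:} \citet{mou} observed experimentally that mask-free inpainting comes close to inpainting with the mask. Part (ii) quantifies the difference in the worst case over image distributions: for rare corruptions, the mask is worth a factor of two in the equivalent noise level. As $\eps\to1/2$, the ratio of the two bounds on $\sigma_{\rm free}$ tends to $\sqrt{\pi/2}$.

\subsection{Unsupervised pixel-wise anomaly detection}
Let $M^*=\{i:y_i\ne x_i\}$ be the defective region. Assume that defects have contrast $|y_i-x_i|\ge\gamma$ on $M^*$, and report $\hat M=\{i:|y_i-\hat x_i|>\gamma/2\}$.

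\begin{corollary}[Mask recovery]\label{cor:mask}
Under the contrast assumption, $|\hat M\triangle M^*|\le2\|\hat x-x\|_1/\gamma$. In particular, let $S$ be as in Proposition~\ref{prop:masks}(iii), and let $x$ lie in the range of a frozen generator as in Theorem~\ref{thm:relaxed}. With exact inversion, $\sigma=2\sigma^*$ and $N\ge(n/d)^2$,
\[
\E|\hat M\triangle M^*|=O\Big(\frac{r^2\,d\log(2+LRn)}{\gamma\,(1-2\eps)^2}\Big).
\]
\end{corollary}

\textbf{Remark:} For nonempty $M^*$, the Dice coefficient is at least $1-|\hat M\triangle M^*|/|M^*|$. It therefore tends to one in probability when the defective area grows faster than this bound.

\section{Conclusion}
For randomly located corruptions, robust inversion reduces to Gaussian denoising by any monotone denoiser. For independent pixels, the reduction works above $\sigma^*(\eps)$, and no subexponential black-box reduction works below it. The same iteration handles the approximation gap, penalized fine-tuning and exact diffusion denoisers.

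The guarantees count calls to the denoiser and do not make ordinary inversion itself easy. They are informative when images can be denoised at a noise level comparable to the pixel range, as happens when $d\ll n$. They give no useful bound for one block that covers a constant fraction of the image. Theorem~\ref{thm:lower} does not cover algorithms that inspect the generator or solve weighted inversion problems. The exact value of $\sigma_{\rm free}(\eps)$ at fixed $\eps$ is not determined here.

\begin{thebibliography}{99}\small
\bibitem[Barron and Cover(1991)]{barron} A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inf. Theory}, 1991.
\bibitem[Bora et~al.(2017)]{bora} A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem[Chen et~al.(2020)]{chen} S. Chen, F. Koehler, A. Moitra and M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157, 2020.
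\bibitem[Dhar et~al.(2018)]{dhar} M. Dhar, A. Grover and S. Ermon. Modeling sparse deviations for compressed sensing using generative models. \emph{ICML}, 2018.
\bibitem[Diakonikolas et~al.(2021)]{diak} I. Diakonikolas, J. Park and C. Tzamos. ReLU regression with Massart noise. arXiv:2109.04623, 2021.
\bibitem[Fang et~al.(2024)]{fang} Z. Fang, S. Buchanan and J. Sulam. What's in a prior? Learned proximal networks for inverse problems. \emph{ICLR}, 2024.
\bibitem[Fitzpatrick(1988)]{fitz} S. Fitzpatrick. Representing monotone operators by convex functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, 1988.
\bibitem[Foygel and Mackey(2014)]{foygel} R. Foygel and L. Mackey. Corrupted sensing: novel guarantees for separating structured signals. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem[Gupta et~al.(2024)]{gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
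\bibitem[Hand and Voroninski(2017)]{hand} P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. arXiv:1705.07576, 2017.
\bibitem[Jalal et~al.(2020)]{jalal} A. Jalal, L. Liu, A. Dimakis and C. Caramanis. Robust compressed sensing using generative models. arXiv:2006.09461, 2020.
\bibitem[Ledoux and Talagrand(1991)]{ledoux} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liang et~al.(2015)]{liang} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem[Montgomery-Smith(1990)]{ms} S. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 1990.
\bibitem[Mou et~al.(2023)]{mou} S. Mou, X. Gu, M. Cao, H. Bai, P. Huang, J. Shan and J. Shi. RGI: robust GAN-inversion for mask-free image inpainting and unsupervised pixel-wise anomaly detection. \emph{ICLR}, 2023.
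\bibitem[Nikolova(2004)]{nikolova} M. Nikolova. A variational approach to remove outliers and impulse noise. \emph{J. Math. Imaging Vision}, 2004.
\bibitem[Osher et~al.(2005)]{osher} S. Osher, M. Burger, D. Goldfarb, J. Xu and W. Yin. An iterative regularization method for total variation-based image restoration. \emph{Multiscale Model. Simul.}, 2005.
\bibitem[Oymak and Hassibi(2016)]{oymak} S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 2016.
\bibitem[Pan et~al.(2021)]{pan} X. Pan, X. Zhan, B. Dai, D. Lin, C. C. Loy and P. Luo. Exploiting deep generative prior for versatile image restoration and manipulation. \emph{IEEE TPAMI}, 2021.
\bibitem[Pesquet et~al.(2021)]{pesquet} J.-C. Pesquet, A. Repetti, M. Terris and Y. Wiaux. Learning maximally monotone operators for image recovery. \emph{SIAM J. Imaging Sci.}, 2021.
\bibitem[Schlegl et~al.(2017)]{schlegl} T. Schlegl, P. Seeb\"ock, S. Waldstein, U. Schmidt-Erfurth and G. Langs. Unsupervised anomaly detection with generative adversarial networks to guide marker discovery. \emph{IPMI}, 2017.
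\bibitem[Shah and Hegde(2018)]{shah} V. Shah and C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. \emph{ICASSP}, 2018.
\bibitem[Thaker et~al.(2023)]{thaker} D. Thaker, P. Giampouras and R. Vidal. A linearly convergent GAN inversion-based algorithm for reverse engineering of deceptions. arXiv:2306.04756, 2023.
\bibitem[Venkatakrishnan et~al.(2013)]{venkat} S. Venkatakrishnan, C. Bouman and B. Wohlberg. Plug-and-play priors for model based reconstruction. \emph{GlobalSIP}, 2013.
\bibitem[Wolf et~al.(2026)]{wolf} T. Wolf, J. Fadili, J. Guo and R. Y. He. Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525, 2026.
\bibitem[Xun and Price(2026)]{xun} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem[Yang et~al.(2026)]{yang} Y. Yang, X. Cheng, Y. He, K. Li, W. Yuan and Z. Sun. Outlier-robust diffusion posterior sampling for Bayesian inverse problems. arXiv:2602.02045, 2026.
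\bibitem[Yeh et~al.(2017)]{yeh} R. Yeh, C. Chen, T. Y. Lim, A. Schwing, M. Hasegawa-Johnson and M. Do. Semantic image inpainting with deep generative models. \emph{CVPR}, 2017.
\bibitem[Yi et~al.(2018)]{yi} J. Yi, A. D. Le, T. Wang, X. Wu and W. Xu. Outlier detection using generative models with theoretical performance guarantees. arXiv:1810.11335, 2018.
\bibitem[Zheng et~al.(2026)]{zheng} Y. Zheng, J. Liu, T. Pang, W. Li and Z. Liu. Outlier-robust diffusion solvers for inverse problems. arXiv:2605.09477, 2026.
\bibitem[Zinkevich(2003)]{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:masks}}
Write $U\preceq V$ if $\E F(U)\le\E F(V)$ for all convex Lipschitz $F$. By Jensen's inequality, a conditional expectation of $V$ is $\preceq V$. Hence a centered Gaussian vector with covariance at most $a^2I$ is $\preceq ag$. The relation is preserved when independent blocks are concatenated, as one sees by replacing one block at a time.

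(i) Since $F$ is nondecreasing, we may assume that all probabilities equal $\eps$. Realize $\one_S(i)$ as the indicator of $g_i>\Phi^{-1}(1-\eps)$. The conditional mean of $g_i$ is $\I(\eps)/\eps$ on this event and $-\I(\eps)/(1-\eps)$ on its complement. Thus $\one_S=\E[\eps\one+\tau_\eps g\mid S]$, which gives (\ref{eq:scat}).

(ii) Apply the same representation to the indicators of the tiles. The resulting Gaussian vector is constant on each tile, so its covariance is at most $B\tau_\eps^2I$.

(iii) Cut the grid into $r\times r$ tiles, and give them four colors according to the parities of their two coordinates. Let $Z=\one_S-\E\one_S$. Its restrictions to the tiles of one color are mutually independent.

For a tile $A$, let $W=Z_A-Z_A'$, where $Z'$ is an independent copy of $Z$. Then $W$ is symmetric and $\|W\|_2\le r$. With an independent scalar $g_0\sim N(0,1)$,
\[
Z_A\preceq W\overset{d}{=}\mathrm{sign}(g_0)W\preceq\sqrt{\pi/2}\,g_0W\preceq\sqrt{\pi/2}\,r\,g_A .
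\]
The last step holds conditionally on $W$. So the part $Z^{(j)}$ of $Z$ on color $j$, extended by zero, satisfies $Z^{(j)}\preceq\sqrt{\pi/2}\,rg$. Finally,
\[
\E F(\one_S)\le\E F(\eps\one+Z)\le\frac14\sum_{j=1}^4\E F(\eps\one+4Z^{(j)})\le\E F(\eps\one+\sqrt{8\pi}\,rg). \tag*{\qed}
\]

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:relaxed}}
\subsection{Two lemmas}
\begin{lemma}\label{lem:gauss}
Let $w$ be a random vector with any joint law with $g$, and let $\delta\in[0,1]$.
\begin{enumerate}
\item[(i)] If $w\in[0,1]^n$ and $\E\|w\|_1=\delta n$, then $\E\ip gw\le n\I(\delta)$.
\item[(ii)] If $w\in[-1,1]^n$ and $\E\|w\|_1\le\delta n$, then $\E\ip gw\le2n\I(\delta/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $\xi=\Phi^{-1}(1-\delta)$. Then $g_iw_i\le(g_i-\xi)_++\xi w_i$ and $\E(g_i-\xi)_+=\I(\delta)-\xi\delta$. For (ii), take $\xi=\Phi^{-1}(1-\delta/2)\ge0$. Then $g_iw_i\le(|g_i|-\xi)_++\xi|w_i|$ and $\E(|g_i|-\xi)_+=2\I(\delta/2)-\xi\delta$. Sum over $i$ and take expectations. If $\xi$ is infinite, $w$ is constant and the claim is immediate.
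\end{proof}

\begin{lemma}\label{lem:master}
Let $S$ be $(\eps,\tau)$-scattered, and let $\sigma,h,\kappa$ be as in (\ref{eq:par}). Run (\ref{eq:cfi}) with any rule for producing answers $p_t\in[0,1]^n$. Let $\mathcal A$ be a deterministic set of pairs $(q,p)$, with $\|q-x\|_\infty\le1+h$ and $p\in[0,1]^n$, that always contains the pairs $(y+v_t,p_t)$. Then, for every continuous $\psi:[0,1]^n\to\R$,
\[
\E\Big[\kappa\|\hat x-x\|_1+\frac1N\sum_t\psi(p_t)\Big]
\le\E\sup_{(q,p)\in\mathcal A}\big\{\ip{x+\sigma g-q}{p-x}+\psi(p)\big\}+\frac{hn}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
Put $s=y-x$, $u_t=p_t-x$, $\bar u=\hat x-x$ and $a_t=s+v_t$. Then $s$ is supported on $S$, $\|s\|_\infty\le1$, and $y-p_t=s-u_t$.

\emph{Step 1: a deterministic inequality.} Let $\eta=h/\sqrt N$ and $v\in[-h,h]^n$. Clipping is the Euclidean projection onto this box, so
\[
\|v_{t+1}-v\|_2^2\le\|v_t-v\|_2^2-2\eta\ip{v-v_t}{s-u_t}+\eta^2n .
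\]
Summing over $t$ gives $\frac1N\sum_t\ip{v-v_t}{s-u_t}\le hn/\sqrt N$. Choose $v=h\,\mathrm{sign}(s-\bar u)$, and note that
\[
\ip{v_t}{s-u_t}=\ip{v_t}s+\ip s{u_t}-\ip{a_t}{u_t},\qquad \ip{v_t}s\le h\|s\|_1 .
\]
We obtain
\begin{equation}\label{eq:regret}
h\|s-\bar u\|_1\le h\|s\|_1+\ip s{\bar u}-\frac1N\sum_t\ip{a_t}{u_t}+\frac{hn}{\sqrt N}.
\end{equation}
The support of $s$ gives $\|s-\bar u\|_1\ge\|s\|_1+\|\bar u\|_1-2\|\bar u_S\|_1$ and $\ip s{\bar u}\le\|\bar u_S\|_1$. Since $1+2h=\sigma/\tau$ and $h-(1+2h)\eps=\kappa$, it follows that
\begin{equation}\label{eq:det}
\kappa\|\bar u\|_1\le\frac\sigma\tau\sum_i(\one_S(i)-\eps)|\bar u_i|-\frac1N\sum_t\ip{a_t}{u_t}+\frac{hn}{\sqrt N}.
\end{equation}

\emph{Step 2: replacing the mask by Gaussian noise.} Let $U\subset\R^n\times\R$ be the convex hull of the points
\[
\big(p-x,\ \ip{q-x}{p-x}-\psi(p)\big),\qquad(q,p)\in\mathcal A .
\]
It is bounded and deterministic. The function
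\[
F(w)=\sup_{(u,e)\in U}\Big\{\frac\sigma\tau\sum_i(w_i-\eps)|u_i|-e\Big\}
\]
is convex, Lipschitz and nondecreasing. By (\ref{eq:det}),
\[
\kappa\|\bar u\|_1+\frac1N\sum_t\psi(p_t)\le F(\one_S)+\frac{hn}{\sqrt N}.
\]
The right side no longer involves the adversary's values. By (\ref{eq:scat}),
\[
\E F(\one_S)\le\E\sup_{(u,e)\in U}\Big\{\sigma\sum_ig_i|u_i|-e\Big\}.
\]

\emph{Step 3: contraction.} For $b\ge0$ and any bounded function $H$ on $U$,
\begin{align*}
\sup_U(b|u_i|+H)+\sup_U(-b|u_i|+H)
&\le\sup_{U\times U}\big\{b|u_i-u_i'|+H(u,e)+H(u',e')\big\}\\
&=\sup_U(bu_i+H)+\sup_U(-bu_i+H).
\end{align*}
The equality uses the symmetry between the two points of $U$. Condition on $|g_i|$ and on the other coordinates of $g$, and take $b=\sigma|g_i|$. The display shows that replacing $|u_i|$ by $u_i$ cannot decrease the expected supremum. Doing this for each $i$ gives
\[
\E F(\one_S)\le\E\sup_{(u,e)\in U}\{\sigma\ip gu-e\}.
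\]
This objective is linear in $(u,e)$, so its supremum over $U$ equals its supremum over the points that generate $U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Apply Lemma~\ref{lem:master} with $\psi=0$ and $\mathcal A=\{(q,D(q)):\|q-x\|_\infty\le1+h\}$. Let $Y=x+\sigma g$. For each such $q$, monotonicity gives
\[
\ip{Y-q}{D(q)-x}\le\ip{Y-q}{D(Y)-x}\le\ip{\sigma g}{D(Y)-x}+(1+h)\|D(Y)-x\|_1 .
\]
Therefore
\begin{equation}\label{eq:mono}
\kappa\,\E\|\hat x-x\|_1\le\E\ip{\sigma g}{D(Y)-x}+(1+h)\,\E\|D(Y)-x\|_1+\frac{hn}{\sqrt N}.
\end{equation}
By Lemma~\ref{lem:gauss}(ii), the first term on the right is at most $2\sigma n\I(\rho/2)$. \qed

\subsection{Proofs of Theorem~\ref{thm:relaxed} and Corollary~\ref{cor:mask}}
Let $\mathcal A$ consist of the pairs $(q,G(z;\theta))$ with $\|q-x\|_\infty\le1+h$ and $J_q(z,\theta)\le J_q(z^*,\theta^*)+\zeta$. Write $a=q-x$, $u=G(z;\theta)-x$ and $u^*=G(z^*;\theta^*)-x$. Expanding the squares gives
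\[
-\ip au\le-\tfrac12\|u\|_2^2-2\sigma^2\ell(\theta)+\big(\tfrac12\|u^*\|_2^2-\ip a{u^*}\big)+2\sigma^2\ell(\theta^*)+\zeta .
\]
The bracket is at most $(h+\frac32)\|u^*\|_1$. Apply Lemma~\ref{lem:master} with $\psi(p)=\frac14\|p-x\|_2^2$. It remains to bound $\E\sup_{z,\theta}V_{z,\theta}$, where
\[
V_{z,\theta}=\sigma\ip gu-\tfrac14\|u\|_2^2-2\sigma^2\ell(\theta).
\]

The latent ball has a $1/(L\sqrt n)$-net $\mathcal N$ with $|\mathcal N|\le(1+2LR\sqrt n)^d$. Moving $z$ to the net moves $u$ by at most $n^{-1/2}$ in Euclidean norm. It therefore changes $V_{z,\theta}$ by at most $\sigma\|g\|_2/\sqrt n+\frac12$, whose mean is at most $\sigma+\frac12$. The Gaussian moment generating function gives $\E\exp(V_{z,\theta}/(2\sigma^2))=e^{-\ell(\theta)}$. By Jensen's inequality,
\[
\E\sup_{z\in\mathcal N,\,\theta}V_{z,\theta}\le2\sigma^2\log\sum_{z\in\mathcal N,\,\theta}e^{-\ell(\theta)}\le2\sigma^2\log|\mathcal N| .
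\]
This proves Theorem~\ref{thm:relaxed}.

For the corollary, each pixel of $\hat M\triangle M^*$ has $|\hat x_i-x_i|\ge\gamma/2$, which gives the first claim. The second follows from Theorem~\ref{thm:relaxed} with $\kappa=\frac12$, $h\le1/(1-2\eps)$ and $\sigma=2\sqrt{8\pi}\,r/(1-2\eps)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
In both constructions we choose the instance at random and compare $D$ with a map $D_0$ that does not depend on it. This is a standard form of argument for query lower bounds; see \citet{xun} for a recent use with denoisers. An event is \emph{overwhelmingly likely} if it fails with probability $e^{-\Omega(n)}$, with constants depending only on $\eps$ and $\sigma$.

\subsection{Nearest-point maps below the threshold}
Assume $\sigma<\sigma^*=\sigma^*(\eps)$. We hide a sparse image among decoys that imitate its posterior mean given $y$.

\emph{Step 1: the instance.} Let $\alpha>0$ be a small constant, to be fixed in terms of $\eps$ and $\sigma$. Put $\eta=\alpha^2$, $m=\lfloor n/2\rfloor$ and $m'=n-m$. Let $w\in\{0,1\}^m$ have independent Bernoulli$(\alpha)$ entries, and set $x=(w,\frac12\one)$. The adversary flips the bits in $S\cap[m]$ and leaves the other pixels alone. Thus $y=(b,\frac12\one)$, where $b$ has independent Bernoulli$(\beta)$ entries with $\beta=\eps+\alpha(1-2\eps)$.

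Given $b$, the $w_i$ are independent with means $\pi(b)_i=\pi_{b_i}$, where
\[
\pi_0=\frac{\alpha\eps}{1-\beta},\qquad
\pi_1=\frac{\alpha(1-\eps)}\beta,\qquad
\pi_1-\pi_0=\frac{\alpha(1-\alpha)(1-2\eps)}{\beta(1-\beta)} .
\]
For small $\alpha$ we have $0<\pi_0<\pi_1<\frac12$. Moreover,
\begin{equation}\label{eq:key}
(\pi_1-\pi_0)\,\I(\beta)=\frac{\alpha}{\sigma^*}+o(\alpha)\qquad(\alpha\to0).
\end{equation}

Let $Q$ be the convex hull of the set of $p\in[0,1]^m$ that satisfy $\|p-\pi(b')\|_1\le3\eta m$ for some $b'\in\{0,1\}^m$ with $\lfloor\beta m\rfloor$ ones. Every $p\in Q$ has $\|p\|_2^2\le(2\pi_1^2+6\eta)m=O(\alpha^2)m$. Put $\Lambda=(\alpha-\eta)m$. For small $\alpha$, the number
\[
\nu(p)=\sqrt{(\Lambda-\|p\|_2^2)/m'}
\]
lies in $(0,\frac12)$ for all $p\in Q$. Define
\[
K_0=\big\{\big(p,(\tfrac12\pm\nu(p))\one\big):p\in Q\big\},\qquad K=K_0\cup\{x\}.
\]
The last $m'$ pixels put all decoys at the same distance from $(0,\frac12\one)$. Every decoy differs from $y$ in all of these pixels, which also justifies the $\ell_0$ statement in the remark after the theorem.

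Let $D$ and $D_0$ return the lexicographically first nearest point of $K$ and of $K_0$. The map $D_0$ does not depend on $w$. For a query $q=(f,\frac12\one+f')$, expanding the squares gives
\begin{equation}\label{eq:gap}
\begin{aligned}
\Gamma(q)&:=\tfrac12\|q-x\|_2^2-\tfrac12\mathrm{dist}(q,K_0)^2\\
&=\max_{p\in Q}\big\{\ip f{p-w}+\nu(p)|\ip{f'}\one|\big\}+\tfrac12(\|w\|_1-\Lambda).
\end{aligned}
\end{equation}
If $\Gamma(q)<0$, then $D(q)=x$. If $\Gamma(q)>0$, then $D(q)=D_0(q)$.

Call $w$ \emph{typical} if $|\|w\|_1-\alpha m|<\eta m$, and call $b$ typical if $|\|b\|_1-\lfloor\beta m\rfloor|\le\eta m$. Both events are overwhelmingly likely. For typical $w$, the last term of (\ref{eq:gap}) lies in $(0,\eta m)$.

\emph{Step 2: Gaussian denoising succeeds.} Fix a typical $w$, and take $f=w+\sigma g$ and $f'=\sigma g'$, with $(g,g')$ standard Gaussian in $\R^n$. For $p\in Q$ we have $\ip wp\le\pi_1\|w\|_1+3\eta m=O(\alpha^2)m$. Hence
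\[
\Gamma(q)\le-\alpha m+O(\alpha^2)m+\sigma W,\qquad
W=\max_{p\in Q}\ip g{p-w}+|\ip{g'}\one| .
\]
The maximum is attained at a generating point of $Q$. Such a point has the form $\pi_0\one+(\pi_1-\pi_0)b'+e$, with $e\in[-1,1]^m$ and $\|e\|_1\le3\eta m$. Lemma~\ref{lem:gauss} gives
\[
\E W\le m(\pi_1-\pi_0)\,\I(\lfloor\beta m\rfloor/m)+2m\,\I(3\eta/2)+\sqrt n .
\]
Here $\I(3\eta/2)=o(\alpha)$. By (\ref{eq:key}), we can fix $\alpha$ so small that, for all large $n$, our upper bound on $\Gamma(q)$ has mean at most $-\frac12(1-\sigma/\sigma^*)\alpha m$. The function $W$ is $\sqrt n$-Lipschitz in $(g,g')$, so $\Pr(W\ge\E W+\xi)\le e^{-\xi^2/(2n)}$ for $\xi>0$. It is therefore overwhelmingly likely that $D(q)=x$, uniformly over typical $w$.

\emph{Step 3: a query computed from $y$ misses $x$.} Let $k=\lfloor\eta m\rfloor$. We claim that, for every typical $b$ and every fixed $f\in\R^m$,
\begin{equation}\label{eq:hide}
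\Pr\Big(\ip fw>\max_{p\in Q}\ip fp\ \Big|\ b\Big)\le\exp(-2\eta^2\pi_0^2k).
\end{equation}
We treat the largest coordinates separately, as in \citet{ms}. Let $A$ index the $k$ largest $|f_i|$, and let $\xi=\min_{i\in A}|f_i|$. Define
\[
p_i=\begin{cases}\one\{f_i>0\},&i\in A,\\ (1-\eta)\pi(b)_i+\eta\,\one\{f_i>0\},&i\notin A.\end{cases}
\]
Then $\|p-\pi(b)\|_1\le2\eta m$, so $p\in Q$ because $b$ is typical.

Let $\tilde f$ be $f$ clipped to $[-\xi,\xi]$. It agrees with $f$ outside $A$, and $f_i(w_i-p_i)\le0$ on $A$. Thus $\ip f{w-p}\le\ip{\tilde f}{w-p}$. If $\xi=0$, this proves the claim. Otherwise,
\[
\E[\ip{\tilde f}{w-p}\mid b]\le-\eta\pi_0\|\tilde f\|_1,\qquad
\|\tilde f\|_2^2\le\xi\|\tilde f\|_1\le\|\tilde f\|_1^2/k ,
\]
and Hoeffding's inequality gives (\ref{eq:hide}). If $w$ is typical and the event in (\ref{eq:hide}) does not occur, then $\Gamma(q)>0$ for every $f'$.

\emph{Step 4: conclusion.} Run the algorithm on $y$ with $D_0$ in place of $D$. Its queries and its output are then functions of $b$ and its own random coins. Take $c$ small, and apply (\ref{eq:hide}) with a union bound over the at most $e^{cn}$ queries. It is overwhelmingly likely that $w$ is typical and that $D=D_0$ at every query. In that case the run with $D$ is identical.

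In the run with $D_0$, condition on $b$ and the coins. The events $|\hat x_i-w_i|\ge\frac12$, for $i\in[m]$, are then independent, and each has probability at least $\pi_0$. So it is overwhelmingly likely that $\|\hat x-x\|_1\ge\pi_0m/4$. By averaging, there is a fixed typical $w$ for which this error is overwhelmingly likely in the run with $D$. Step 2 applies to that $w$. Decreasing $c$ if necessary completes the proof for $\sigma<\sigma^*(\eps)$.

\subsection{General denoisers at every noise level}
Now let $\sigma>0$ be arbitrary. Choose $x\in\{0,1\}^n$ and $A\subseteq[n]$ uniformly and independently. The adversary flips the pixels of $S\cap A$ only. For $E\subseteq[n]$, put
\[
T_E(q)=\frac2n\sum_{i\in E}(2x_i-1)(q_i-\tfrac12).
\]
Let $D(q)=x$ if
\[
\|q-\tfrac12\one\|_2^2\le(\sigma^2+1)n,\qquad
|T_A(q)-\tfrac12|\le\eps/8,\qquad
|T_{A^c}(q)-\tfrac12|\le\eps/8 .
\]
Otherwise let $D(q)=D_0(q):=\frac12\one$. Call $A$ typical if $||A|/n-\frac12|\le\eps/16$. For every $x$ and typical $A$, Gaussian tail bounds show that $x+\sigma g$ is overwhelmingly likely to pass all three tests.

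Since $x$ is uniform, $y$ is independent of $(A,S)$. Condition on $y$, fix a query $q$ that passes the first test, and put $\mu=\frac1n\sum_i(2y_i-1)(q_i-\frac12)$. The statistics $T_A(q)$ and $T_{A^c}(q)$ have conditional means $(1-2\eps)\mu$ and $\mu$. Each is a sum of independent terms whose squared ranges add up to at most $16(\sigma^2+1)/n$. By Hoeffding's inequality, both are overwhelmingly likely to be within $\eps/8$ of their means.

On that event, passing the other two tests would force $|\mu-\frac12|\le\eps/4$ and $|(1-2\eps)\mu-\frac12|\le\eps/4$. The first inequality gives $\mu\ge3/8$. The two together give $2\eps\mu\le\eps/2$, that is, $\mu\le1/4$. This is impossible, so $D(q)=D_0(q)$.

Given $y$, the bits $x_i$ differ from $y_i$ independently with probability $\eps/2$. Step 4 now applies, with $(x,A)$ in place of $w$ and $\eps/2$ in place of $\pi_0$. \qed

\section{Proof of Theorem~\ref{thm:bayes}}
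\emph{Part (i).} Average (\ref{eq:mono}) over $x\sim P$. Since $D_P(Y)-x$ has mean zero given $Y$,
\[
\E\ip{\sigma g}{D_P(Y)-x}=\E\ip{Y-x}{D_P(Y)-x}=\E\|D_P(Y)-x\|_2^2\le\Delta_P(\sigma).
\]
This proves (i).

\emph{Upper bounds in (ii).} If $\Delta_P(\sigma)=0$, then $P$ is a point mass and there is nothing to prove. Otherwise take $N$ large in (i). This shows that every $\sigma>\sigma^*(\eps)$ is sufficient.

Suppose now that $S$ is known. Overwrite $y$ by $\frac12$ on $S$. Run (\ref{eq:cfi}) with $v_t$ held at zero on $S$, and with $h=\sigma/\tau_\eps-\frac12$. In Step 1 of Lemma~\ref{lem:master}, use the comparator $v=-h\,\mathrm{sign}(\bar u)$ on $S^c$ and $v=0$ on $S$. Now $\ip{v_t}s=0$ and $\|s\|_\infty\le\frac12$, so (\ref{eq:regret}) is replaced by
\[
h\|\bar u_{S^c}\|_1\le\tfrac12\|\bar u_S\|_1-\frac1N\sum_t\ip{a_t}{u_t}+\frac{hn}{\sqrt N}.
\]
This is (\ref{eq:det}) with $\kappa=(1-\eps)\sigma/\tau_\eps-\frac12$. Both $\kappa$ and $h$ are positive when $\sigma>\eps/(2\I(\eps))$. The rest of the proof of Lemma~\ref{lem:master}, of (\ref{eq:mono}) and of part (i) is unchanged.

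\emph{Lower bounds in (ii).} Let $x=\one$ with probability $\alpha$, and $x=0$ otherwise. For any observation model, the least $\ell_1$ risk is $n$ times the least error probability of a test between these two images. If $\omega$ is the posterior probability of $x=\one$ under Gaussian noise, then
\[
\Delta_P(\sigma)=2n\,\E[\omega(1-\omega)]\le2n\,\E\min(\omega,1-\omega).
\]
The last expectation is at most the error of the test that thresholds the pixel mean at $\mu\in(0,1)$. Hence
\begin{equation}\label{eq:two}
\Delta_P(\sigma)\le2n\big((1-\alpha)e^{-n\mu^2/(2\sigma^2)}+\alpha e^{-n(1-\mu)^2/(2\sigma^2)}\big).
\end{equation}

For an unknown mask, let the adversary flip every pixel of $S$. Put $k=(1-2\eps)\log\frac{1-\eps}\eps$, and suppose that $1/(2\sigma^2)>k$. Choose $\mu<1$ and $k'$ with $k<k'<\mu^2/(2\sigma^2)$, and set $\alpha=e^{-k'n}$. By (\ref{eq:two}), $\Delta_P(\sigma)=o(\alpha n)$. When $x=\one$, the log-likelihood ratio of $y$, divided by $n$, tends in probability to $k<k'$. So the optimal test chooses $0$ with probability tending to one. Every estimator therefore has risk at least $(1-o(1))\alpha n$, and $\sigma$ is not sufficient.

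For a known mask, take $\alpha=\mu=\frac12$, and let the adversary write $\frac12$ on $S$. All pixels are lost with probability $\eps^n$, so every estimator has risk at least $n\eps^n/2$. By (\ref{eq:two}), $\Delta_P(\sigma)\le2ne^{-n/(8\sigma^2)}$. The ratio is unbounded if $1/(8\sigma^2)>\log(1/\eps)$.

The asymptotic statement follows from these four bounds and $\I(\eps)\sim\eps\sqrt{2\log(1/\eps)}$. \qed

\end{document}
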